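\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[ruled,vlined,algo2e]{algorithm2e}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\MSW}{MSW}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\DontPrintSemicolon

\title{Differentially Private Synthetic Data in Max-Sliced\\
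Wasserstein Distance via Light Slabs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a differentially private synthetic dataset can
preserve all one-dimensional projections of an arbitrary database of $n$
records in $[-1,1]^d$, when projections are compared in $p$-Wasserstein
distance. For fixed $d\ge2$ and $p\ge1$, the minimax error is
$(n\eps)^{-\beta+o(1)}$ under both pure and approximate privacy, where
\[
 \beta=\frac1p\min\Bigl\{1,\ \frac{d+1}{2d}+(p-1)\frac{2d-1}{d^2}\Bigr\}.
\]
For quadratic cost, the one-dimensional exponent $1/2$ thus persists exactly
up to dimension four. The guarantee implied by matching ReLU moments
\cite{dhz} is polynomially suboptimal in every dimension $d\ge4$. The hardest
databases are lattices viewed along rational directions. The matching upper
bound rests on a discrepancy theorem for halfspaces that border a nearly empty
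slab, which we derive from a lower bound for point--hyperplane incidences.
\end{abstract}

\noindent\textbf{Keywords:} differential privacy, synthetic data, max-sliced
Wasserstein distance, discrepancy, incidence geometry

\section{Introduction}

A differentially private (DP) synthetic dataset is published once and can then
be analyzed any number of times at no further privacy cost \cite{dworkroth}.
Many analyses first reduce a record $x$ to a linear score $\theta^\top x$, such
as a risk index, a principal component, or a regression residual. The analyst
chooses $\theta$ after the release and may need the whole distribution of the
score. We find the best accuracy that can be promised for all such scores at
once.

\subsection{Private synthetic data and accuracy of projections}

Let $\Omega\coloneqq[-1,1]^d$, write $\mu_X$ for the empirical measure of a
database $X\in\Omega^n$, and put $N\coloneqq n\eps$. The records are arbitrary.
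For $1\le p<\infty$, the sliced and max-sliced Wasserstein distances
\cite{rabin,deshpande} are
\[
 \SW_p(\mu,\nu)\coloneqq
 \bigl(\E_\theta W_p^p(\theta_\#\mu,\theta_\#\nu)\bigr)^{1/p},
 \qquad
 \MSW_p(\mu,\nu)\coloneqq
 \max_{\theta\in\mathbb S^{d-1}}W_p(\theta_\#\mu,\theta_\#\nu).
\]
Here $\theta_\#\mu$ is the law of $\theta^\top x$ under $\mu$, and $\E_\theta$
averages over the sphere. Equivalently, $\MSW_p$ is the largest $L^p$ error in
the quantile function of a linear score.

\paragraph{Sliced Wasserstein distance.}
In the full $1$-Wasserstein distance, the private error is $N^{-1/d}$ up to
logarithms \cite{bsv}. Ding, He, and Zhu \cite[Theorem~3.5]{dhz} showed that
slicing improves the minimax exponent to $(d+1)/(2d)$ for $\SW_1$. Rosenblatt,
Witter, and Musco \cite{splice} obtained a dimension-free bound
$\widetilde O(N^{-1/2})$ for $\SW_1$ on the unit ball. Both results concern
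$p=1$, where the distance is an integral probability metric (IPM) and is
controlled by a fixed list of moments.

\paragraph{IPM induced by ReLU networks.}
The two-layer ReLU IPM $d_{\mathrm{NN}}$ of \cite{dhz} is also a statement about
projections, since it compares the averages of $(\theta^\top x-t)_+$ for all
$\theta$ and $t$. Rio's comparison of Wasserstein and Zolotarev distances
\cite{rio}, applied after matching means, gives
$\MSW_2^2\le C_d\,d_{\mathrm{NN}}$. Hence \cite[Theorem~3.7]{dhz} yields error
$\widetilde O(N^{-\min\{1/2,\,(d+3)/(4d)\}})$ in $\MSW_2$. We know of no better
earlier guarantee.

\paragraph{Orders above one.}
For $p>1$, the distance $W_p$ is not an IPM. The cost of an error in a
distribution function depends on how much data lies nearby. Two lower bounds
are immediate. One is $N^{-(d+1)/(2d)}$, inherited from $\SW_1$. The other is
$N^{-1/p}$, because a private output cannot reliably detect $1/\eps$ outliers.
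These leave a polynomial gap to the ReLU bound, and they leave open the
following question:
\emph{How accurately can private synthetic data preserve every projection in
$W_p$, and are these two obstructions the only ones?}

\subsection{Light slabs and main results}

There is a third obstruction, and it is arithmetic. Define
\begin{equation}\label{eq:exponents}
 \beta\coloneqq\frac1p\min\Bigl\{1,\ \frac{d+1}{2d}+(p-1)\frac{2d-1}{d^2}\Bigr\},
 \qquad
 \kappa\coloneqq\frac{d(d-1)}{2(2d-1)}.
\end{equation}
Then $\beta=1/p$ exactly when $p\ge1+\kappa$.

\begin{theorem}[Max-sliced Wasserstein rates]\label{thm:main}
Fix $d\ge2$ and $1\le p<\infty$. Let $0<\eps\le1$ and $N=n\eps\ge1$.
\begin{enumerate}[(i)]
\item For every $\eta>0$, there is an $(\eps,0)$-DP mechanism, not depending on
$p$, whose output $Y\in\Omega^n$ satisfies
\[
 \sup_X\E\MSW_p(\mu_X,\mu_Y)\le C_{d,p,\eta}\,N^{-\beta+\eta}.
\]
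\item If $0\le\delta\le\eps/10$, then every $(\eps,\delta)$-DP mechanism
$\mathcal M$ that outputs a probability measure on $\Omega$ satisfies
\[
 \sup_X\E\MSW_p(\mu_X,\mathcal M(X))\ge c_{d,p}\,N^{-\beta}.
\]
\end{enumerate}
\end{theorem}

For $d\ge3$ and $1<p<1+\kappa$, the exponent $\beta$ is strictly smaller than
both $1/p$ and $(d+1)/(2d)$. Outside this range, the theorem also settles the
averaged distance.

\begin{corollary}[Sliced Wasserstein rates]\label{cor:sliced}
Let $0<\eps\le1$ and $0\le\delta\le\eps/100$. The minimax error in $\SW_p$ is
$N^{-1/p+o(1)}$ whenever $p\ge1+\kappa$, and it is $N^{-\min\{1/p,\,3/4\}+o(1)}$
for every $p$ when $d=2$. In particular, the error in $\SW_2$ is
$N^{-1/2+o(1)}$ for $2\le d\le4$.
\end{corollary}

The exponent has a simple explanation. Mass placed on the wrong side of a
hyperplane travels a distance $r$ only if the adjacent slab of width $r$ is
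\emph{light}, meaning that it holds fewer records than were misplaced. The
discrepancy of $N$ points with respect to all halfspaces can be as large as
$N^{(d-1)/(2d)}$ \cite{matousek}. We show that beside empty slabs of width $r$
it is essentially at most $r^{-\kappa}$, after averaging over the offsets in any
one direction. The scale $r$ therefore contributes about
\[
 N^{-1}r^{p-1}\min\{r^{-\kappa},N^{(d-1)/(2d)}\}
\]
to $W_p^p$, and the maximum over $r\le1$ is $N^{-p\beta}$. Our mechanism locates
the light slabs privately, measures the halfspaces beside them with this
improved accuracy, and fits a dataset to the measurements. A lattice attains
the bound, because its projections along rational directions have evenly spaced
gaps.

\paragraph{Computational cost and scope.}
Unlike the constructions in \cite{dhz}, our mechanism takes exponential time.
The constant $C_{d,p,\eta}$ comes from a compactness argument, and we do not
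know whether $N^\eta$ can be replaced by a power of $\log N$. For $\SW_p$ with
$d\ge3$ and $1<p<1+\kappa$, Theorem~\ref{thm:main} gives an upper bound that we
do not claim to be sharp.

\paragraph{Utility rates.}
Table~\ref{tab:rates} compares the exponents for quadratic cost.

\begin{table}[ht]
\centering
\caption{Exponents of $1/N$ in the private error for $\MSW_2$.}\label{tab:rates}
\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
Dimension & From ReLU moments \cite{dhz} & Minimax exponent
& Outlier obstruction\\
\midrule
$d=2,3$ & $1/2$ & $1/2$ & $1/2$\\
$d=4$ & $7/16$ & $1/2$ & $1/2$\\
$d\ge5$ & $(d^2+3d)/(4d^2)$ & $(d^2+5d-2)/(4d^2)$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Earlier methods.}
Our incidence theorem adapts the planar method of Cohen, Pohoata, and Zakharov
\cite{cpz}. Phase-space rectangles, the reduction to a Lipschitz branching
function, and the search for a good rescaling are their ideas. They build on
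Roth's two-step scheme \cite{roth} and the high--low inequality
\cite{roth,gsw}. We need a version in every dimension, with two different
thicknesses and a density parameter, and we prove it in full.

Discrepancy was used for private halfspace counting in \cite{mn}, and grids
with rational hyperplanes are classical examples in discrepancy theory
\cite{chazellelvov}. Letting a first private release choose the later
measurements follows the ReLU estimator of \cite{dhz}, which relies on the
relative-error mechanism PREM \cite{prem}. Our estimator iterates the
small-database mechanism \cite{blr} with a score of inverse-sensitivity type
\cite{asiduchi}. Recent pure-DP mechanisms for general workloads
\cite{fitzsimons,zou} guarantee error $\widetilde O(N^{-1/2})$ per halfspace,
which yields only the exponent $1/(2p)$ here.

\section{Setup and notation}\label{sec:setup}

\begin{definition}[Differential privacy]
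A mechanism $\mathcal M$ on $\Omega^n$ is $(\eps,\delta)$-DP if
$\Prob(\mathcal M(X)\in A)\le e^\eps\Prob(\mathcal M(X')\in A)+\delta$ for all
measurable $A$ and all $X,X'$ that differ in one row.
\end{definition}

We use postprocessing, basic adaptive composition, and the exponential
mechanism \cite[Theorems~3.10 and~3.11]{dworkroth}. Given a finite set
$\mathcal Y$ and a score of sensitivity one, the latter is $(\eps',0)$-DP. With
probability at least $1-e^{-t}$, it selects a candidate whose score is within
$2(\log|\mathcal Y|+t)/\eps'$ of the minimum.

\paragraph{Notation.}
Constants $c,C>0$ depend only on $d$, and also on $p$ in bounds involving $W_p$.
``Large $N$'' means $N\ge N_0(d,\eta)$. A dyadic number is an integer power of
two, and dyadic cubes and intervals are half-open. A multiset is identified
with its counting measure, so $X(S)$ is the number of records in $S$.

\paragraph{Charts and grids.}
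A \emph{chart} singles out one of the $d$ coordinates and writes
$x=(u,y)\in\R^{d-1}\times\R$. For a slope $v\in\R^{d-1}$, put
$\ell_v(x)\coloneqq y+u\cdot v$. Define the public grids
\[
 \Omega_N\coloneqq\Omega\cap\lceil N\rceil^{-1}\Z^d,\qquad
 \Theta_N\coloneqq[-1,1]^{d-1}\cap\lceil N\rceil^{-1}\Z^{d-1}.
\]
Both have at most $N^{2d}$ points for large $N$. For every unit vector $\theta$,
there is a chart in which $\theta^\top x=\lambda\ell_v(x)$ with $|\lambda|\le1$
and $v\in[-1,1]^{d-1}$. Hence
\begin{equation}\label{eq:charts}
 \MSW_p(\mu,\nu)\le\frac CN+
 \max_{\text{charts}}\ \max_{v\in\Theta_N}W_p(\ell_{v\#}\mu,\ell_{v\#}\nu).
\end{equation}

\paragraph{Slabs.}
Fix a chart and a dyadic width $r\in[1/N,1]$. Let $\cH_r$ be the set of
hyperplanes $H=(v,t)$ with $v\in\Theta_N$, $t\in r\Z$, and $|t|\le d+1$. Put
\[
 \phi(x,H)\coloneqq\ell_v(x)-t,\qquad
 S_H\coloneqq\{x:-r/2<\phi(x,H)\le r/2\},\qquad
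 S_H^-\coloneqq\{x:\phi(x,H)\le-r/2\}.
\]
For each slope there are at most $C/r$ slabs $S_H$, and they are disjoint. For
$E\subset\cH_r$ and a signed measure $w$, define
\begin{equation}\label{eq:DGamma}
 D_E(w)^2\coloneqq\max_{v\in\Theta_N}\ r\!\!\sum_{t:\,(v,t)\in E}\!\!
 w(S^-_{(v,t)})^2,
 \qquad
 \Gamma(k,\Delta)^2\coloneqq\min\{k^{1-1/d}+kr,\ \Delta r^{-\kappa}\}.
\end{equation}

\section{Light slabs and minimax rates}\label{sec:results}

This section states the ingredients of Theorem~\ref{thm:main} and specifies the
mechanism. The proofs are in the appendices.

\subsection{Transport across slabs}

An error in a halfspace count matters only to the extent that it exceeds the
mass of the adjacent slab.

\begin{lemma}[Transport bound]\label{lem:transport}
For probability measures $\mu,\nu$ on $\Omega$ and $v\in\Theta_N$,
\[
 W_p^p(\ell_{v\#}\mu,\ell_{v\#}\nu)\le CN^{-p}+
 C\sum_r r^p\!\!\sum_{H=(v,t)\in\cH_r}\!\!
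 \Bigl(|(\mu-\nu)(S_H^-)|-\min\{\mu(S_H),\nu(S_H)\}\Bigr)_+,
\]
where $r$ runs over the dyadic numbers in $[1/N,1]$ and the inner sum is over
$t$.
\end{lemma}

\subsection{Incidences and discrepancy}

Let $Q,Q'\subset\R^{d-1}$ be dyadic cubes of sides $\alpha,\alpha'\le1$, let
$v_0$ be the lowest corner of $Q'$, and let $J$ be a dyadic interval of length
$\alpha\alpha'$. The set of point--hyperplane pairs
\[
 T(Q,Q',J)\coloneqq\{(x,(v,t)):u\in Q,\ v\in Q',\ \ell_{v_0}(x)\in J\}
\]
is a \emph{tile} of shape $(\alpha,\alpha')$ and thickness $\alpha\alpha'$.

Suppose that many points lie within distance $R$ of a family of hyperplanes. One
expects a fraction $r/R$ of these pairs to lie within distance $r$. The next
theorem says that a large shortfall forces concentration in a tile.

\begin{theorem}[Incidence dichotomy]\label{thm:incidence}
Let $\eta>0$, let $N$ be large, and let $1/N\le r\le R\le1$ be dyadic. Let
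$P\subset\Omega_N$ and $\Theta\subset\Theta_N$. Let
$G\subset P\times(\Theta\times r\Z)$ be a nonempty set of pairs $(x,H)$ with
$|\phi(x,H)|\le R$, and put
\[
 \cI\coloneqq\frac{r|G|}{|P||\Theta|}\le3R.
\]
Then at least one of the following holds.
\begin{enumerate}[(a)]
\item Some tile of thickness $R$ contains at least
$N^{-\eta}\sqrt{r^d\cI}\,|G|$ elements of $G$.
\item There are at least $N^{-\eta}(r/R)|G|$ pairs $(x,H)$ such that $H$ occurs
in $G$ and $x\in P\cap S_H$.
\end{enumerate}
\end{theorem}

Light slabs limit alternative (b). In alternative (a), a few linear constraints
on a coloring cancel the contribution of the tile. Removing tiles greedily
leads to the following bound.

\begin{theorem}[Discrepancy beside light slabs]\label{thm:discrepancy}
Let $\eta>0$, let $N$ be large, and let $E\subset\cH_r$, $k\ge1$, and
$\Delta\ge r^{-\kappa}$. Let $P$ be a multiset of at most $k$ points of
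$\Omega_N$ with $P(S_H)\le\Delta$ for all $H\in E$. Then there are signs
$\chi_x\in\{\pm1\}$ such that $\chi=\sum_{x\in P}\chi_x\delta_x$ satisfies
\[
 \max_{H\in E}|\chi(S_H)|\le N^\eta\sqrt\Delta,
 \qquad D_E(\chi)\le N^\eta\,\Gamma(k,\Delta).
\]
\end{theorem}

\subsection{The private mechanism}

Fix $\eta>0$, put $L\coloneqq N^\eta$, and let $B$ be the power of two in
$[L/\eps,2L/\eps)$. Given $E\subset\cH_r$ and $\Delta$, call a multiset $P$ on
$\Omega_N$ \emph{admissible} if it has at most $n$ points and
$P(S_H)\le B\Delta$ for all $H\in E$. We measure moment errors in the seminorm
\[
 \|w\|_{E,\Delta}\coloneqq\max\Bigl\{
 \max_{H\in E}\frac{|w(S_H)|}{\sqrt\Delta},\
 \frac{D_E(w)}{\Gamma(N,\Delta)}\Bigr\}.
\]

\begin{lemma}[Private moment estimator]\label{lem:estimator}
Let $N$ be large, $E\subset\cH_r$, and $\Delta\ge L^2r^{-\kappa}$. There is an
estimator $\mathcal A_{E,\Delta}$, with values in the signed measures on
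$\Omega_N$, that is $(\eps/\log^3N,0)$-DP on all of $\Omega_N^n$. For every
admissible $X\in\Omega_N^n$, with probability at least $1-N^{-2}$,
\[
 \|X-\mathcal A_{E,\Delta}(X)\|_{E,\Delta}\le BL^2.
\]
\end{lemma}

Initially no slab is known to be light. Algorithm~\ref{alg} lowers the
threshold $\Delta$ step by step, and each release certifies admissibility for
the next one.

\begin{algorithm2e}[H]
\caption{Private moment matching on light slabs}\label{alg}
\small
\KwIn{Database $X\in\Omega^n$; public parameters $\eps$ and $\eta$.}
1. Round every record of $X$ to a nearest point of $\Omega_N$.\;
2. Put $I=\lceil\log_2N\rceil$. For each chart and each dyadic $r\in[1/N,1]$,
set $E_I=\cH_r$ and $\Delta_i=2^iL^5r^{-\kappa}$. For $i=I,\ldots,0$, compute
\[
 \widehat w_i=\mathcal A_{E_i,\Delta_i}(X),\qquad
 E_{i-1}=\{H\in E_i:\widehat w_i(S_H)\le\tfrac38B\Delta_i\}.
\]
3. Let $Y$ be the first element of $\Omega_N^n$, in a fixed order, with
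$\|Y-\widehat w_i\|_{E_i,\Delta_i}\le BL^2$ for every release of Step~2. If
there is none, let $Y$ be a fixed dataset.\;
\KwOut{The synthetic dataset $Y$.}
\end{algorithm2e}

The dataset is fitted directly. Drawing $m$ independent records from a fitted
measure, as in \cite{dhz}, would add an error of order $m^{-1/(2p)}$ already for
a measure with two atoms.

\subsection{Rational directions}

For the lower bound, place about $1/\eps$ records at each site of a lattice
with $k^d\asymp N$ sites, and shift each group by half a lattice step according
to a private bit. In a typical direction, any private output then has $W_1$
error of order at least $k^{(d-1)/2}/N$. This error is stable when the slope
changes by $c/k$, so it also occurs at a rational slope with denominator
$q\le Ck^{(d-1)/d}$. In that direction all projected records lie in
$(2kq)^{-1}\Z$. Any transported mass must therefore move at least
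$(2kq)^{-1}\ge cN^{-(2d-1)/d^2}$, which produces the last term in
\eqref{eq:exponents}.

\appendix

\paragraph{Organization of the appendices.}
Appendix~\ref{app:incidence} proves the incidence dichotomy, and
Appendix~\ref{app:discrepancy} deduces the discrepancy theorem from it.
Appendix~\ref{app:upper} constructs the estimator and proves the upper bound.
Appendix~\ref{app:lower} proves the lower bound and can be read independently.

\section{Proof of the incidence dichotomy}\label{app:incidence}

\subsection{Preliminary lemmas}

Write $M_\mu(s)$ for the largest mass that $\mu$ gives to a cube of side $s$.
The first lemma is a Fourier form of the high--low inequality; compare
\cite[Theorem~1.7]{cpz} for $d=2$.

\begin{lemma}[High--low inequality]\label{lem:highlow}
Let $\mu,\nu$ be probability measures on $[-d-1,d+1]^d$. Draw $(u,y)\sim\mu$ and
$(v,t)\sim\nu$ independently, and put $\Phi=y+u\cdot v-t$. For $\Lambda\ge1$,
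\[
 \mathcal E(\Lambda)\coloneqq
 \int_{\Lambda\le|\xi|\le2\Lambda}|\E e^{i\xi\Phi}|\,d\xi
 \le C\bigl(\Lambda^{d+1}M_\mu(1/\Lambda)M_\nu(1/\Lambda)\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\widehat\mu(\omega)=\int e^{i\omega\cdot x}d\mu(x)$. Take an even Schwartz
function $k$ whose Fourier transform equals one on a large fixed ball, and let
$k_\Lambda=\Lambda^dk(\Lambda\,\cdot)$. Summing over cubes gives
$|k_\Lambda|*\mu\le C\Lambda^dM_\mu(1/\Lambda)$, and likewise for $\nu$. By
Plancherel, for $\Lambda'\ge\Lambda$,
\begin{equation}\label{eq:ballenergy}
 \int_{|\omega|\le\Lambda'}|\widehat\mu|^2
 \le C\|k_{\Lambda'}*\mu\|_1\|k_{\Lambda'}*\mu\|_\infty
 \le C(\Lambda')^dM_\mu(1/\Lambda).
\end{equation}

Choose $a(\xi)$, bounded by one and supported in $\Lambda\le|\xi|\le2\Lambda$,
such that $a(\xi)\E e^{i\xi\Phi}=|\E e^{i\xi\Phi}|$ there. Then
$\mathcal E(\Lambda)=\int F\,d\nu$, where
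\[
 F(v,t)=\int a(\xi)e^{-i\xi t}\,\widehat\mu(\xi v,\xi)\,d\xi.
\]
Fix a Schwartz function $\zeta$ on $\R^{d-1}$ with compactly supported Fourier
transform and with $\zeta\ge1$ on $[-d-1,d+1]^{d-1}$. Put
$W(v,t)=\zeta(v)F(v,t)$. Apply Plancherel in $t$, substitute
$\omega=(\xi v,\xi)$, and use \eqref{eq:ballenergy} on dyadic balls:
\[
 \|W\|_2^2\le C\Lambda^{1-d}\int(1+|\omega|/\Lambda)^{-d-1}
 |\widehat\mu(\omega)|^2\,d\omega\le C\Lambda M_\mu(1/\Lambda).
\]
Since $\mu$ has bounded support, $W$ has spectrum in a ball of radius
$C\Lambda$. Thus $W=W*k_\Lambda$, and Cauchy--Schwarz gives
$|W|^2\le C|W|^2*|k_\Lambda|$. Therefore
\[
 \mathcal E(\Lambda)^2\le\int|W|^2\,d\nu
 \le C\Lambda^dM_\nu(1/\Lambda)\|W\|_2^2.\qedhere
\]
\end{proof}

\begin{lemma}[Uniform subsets]\label{lem:uniform}
Let $\Pi_1,\ldots,\Pi_j$ be partitions of a finite nonempty set $G$, and put
$A=(1+\log_2|G|)^j$. There is $G'\subset G$ with $|G'|\ge|G|/(2A)$ such that,
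for each $i$, the nonempty intersections of $G'$ with classes of $\Pi_i$ have
the same size up to a factor $4jA$.
\end{lemma}

\begin{proof}
By pigeonholing, there are numbers $m_i$ and a set of at least $|G|/A$ elements
whose $\Pi_i$-classes have size in $[m_i,2m_i)$ for every $i$. At most $|G|/m_i$
classes of $\Pi_i$ meet this set. Whenever one of them retains fewer than
$m_i/(2jA)$ elements, delete those elements. Each class is emptied at most once,
so at most $|G|/(2A)$ elements are deleted.
\end{proof}

We also use three properties of tiles.
\begin{enumerate}[(T1)]
\item The tiles of a given shape form a partition. Each is the product of a set
of points and a set of hyperplanes, and membership does not depend on $t$.
\item If the sides of two shapes agree up to a factor $K\ge1$, then a tile of
one shape meets at most $CK^{2d+1}$ tiles of the other.
\item Fix a tile $T$ and a shape whose sides are at most those of $T$. The tiles
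of that shape that meet $T$ are together covered by $C$ tiles of the shape of
$T$.
\end{enumerate}
The first is clear. The other two hold because
$\ell_{v_1}(x)-\ell_{v_0}(x)=u\cdot(v_1-v_0)$ varies by at most
$d\alpha\|v_1-v_0\|_\infty$ when $u$ ranges over a cube of side $\alpha$.

\subsection{Proof of Theorem~\ref{thm:incidence}}

The bound $\cI\le3R$ holds because each $(x,v)$ admits at most $3R/r$ values of
$t$. We may assume $\eta\le1$. Suppose that (a) and (b) both fail for a sequence
of configurations with $N\to\infty$. Passing to a subsequence, write
\[
 r=N^{-\rho+o(1)},\qquad R=N^{-b+o(1)},\qquad \cI=N^{-\iota+o(1)},
\]
where $0\le b\le\rho\le1$ and $b\le\iota<\infty$. We will show that (b) holds
for large $N$, a contradiction. All $o(1)$ terms are uniform in the tile and in
the scale $l$ used below.

\paragraph{Step 1: The branching function.}
Let $K=\lceil\log\log N\rceil$. For $a\in[0,1]$, put
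$s_a=2^{-\lfloor K^{-1}\lfloor Ka\rfloor\log_2N\rfloor}$. This is nonincreasing
in $a$, takes at most $K+1$ values, and equals $N^{-a+o(1)}$ uniformly. For
$z=(a,a')\in[0,1]^2$, put $|z|=a+a'$ and let $\cT(z)$ be the partition into
tiles of shape $(s_a,s_{a'})$.

Apply Lemma~\ref{lem:uniform} to the following $O(K^2)$ partitions of $G$: each
$\cT(z)$, its refinement by the point $x$, its refinement by the hyperplane $H$,
and the partition into \emph{fibers} on which $(x,v)$ is fixed. All losses in
that lemma are $N^{o(1)}$. Let $G'$ be the resulting set, and let $N^{f_N(z)}$
be the number of tiles of $\cT(z)$ that meet $G'$.

By (T2), $|f_N(z)-f_N(z')|\le C\|z-z'\|+o(1)$. Also $f_N(0)=o(1)$. By the
Arzel\`a--Ascoli argument, a subsequence converges uniformly to a Lipschitz
function $f$ with $f(0)=0$. Then
\begin{equation}\label{eq:tilesize}
 |G'\cap T|=N^{-f(z)+o(1)}|G|
 \qquad\text{for every }T\in\cT(z)\text{ that meets }G'.
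\end{equation}
If $|z|=b$, then (T2) covers a tile of $\cT(z)$ by $N^{o(1)}$ tiles of thickness
$R$. Since (a) fails,
\begin{equation}\label{eq:boundary}
 f(z)\ge\eta+\tfrac12(d\rho+\iota)\qquad\text{when }|z|=b.
\end{equation}
Put $g(z)\coloneqq f(z)-\frac{d+1}2|z|$. Then $g(0)=0$, and $g(z)\ge\eta$ when
$|z|=b$. In particular, $b>0$.

\paragraph{Step 2: Rescaling a tile.}
Fix $z$ with $|z|<b$, and put $l_0=b-|z|$ and $l_1=\rho-|z|$. Let
$T=T(Q,Q',J)\in\cT(z)$ meet $G'$. Denote its shape by $(\alpha,\alpha')$, its
thickness by $h=\alpha\alpha'$, and the lowest corners of $Q,Q',J$ by
$u_0,v_0,y_0$. Rescale points and hyperplanes by
\[
 \tilde u=\frac{u-u_0}\alpha,\quad
 \tilde y=\frac{\ell_{v_0}(x)-y_0}h,\qquad
 \tilde v=\frac{v-v_0}{\alpha'},\quad
 \tilde t=\frac{t-u_0\cdot(v-v_0)-y_0}h.
\]
Then $\tilde y+\tilde u\cdot\tilde v-\tilde t=\phi(x,H)/h$. Let $\mu$ and $\nu$
be the laws of $(\tilde u,\tilde y)$ and $(\tilde v,\tilde t)$ for a uniform
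element of $G'\cap T$. For large $N$ we have $h\ge R$, so both are supported in
$[-d-1,d+1]^d$. Define $\Phi$ and $\mathcal E$ as in Lemma~\ref{lem:highlow}.

Let $0\le l\le l_0$. Grids of side $N^{-l}$ in the two rescaled spaces partition
$G'\cap T$ into \emph{point cubes} and into \emph{hyperplane cubes}. Call two
partitions of $G'\cap T$ equivalent if each class of either one meets $N^{o(1)}$
classes of the other.

The point cubes are equivalent to $\cT(z+(l,0))$. Indeed, both partitions record
$u$ to precision $\alpha N^{-l+o(1)}$ and $\ell_{v_0}(x)$ to precision
$hN^{-l+o(1)}$.

The hyperplane cubes are equivalent to $\cT(z+(0,l))$. Both record $v$ to
precision $\alpha'N^{-l+o(1)}$. If $v_1$ is the corner of the slope cube of
$\cT(z+(0,l))$ containing $v$, then
\begin{equation}\label{eq:height}
 \ell_{v_1}(x)=y_0+u_0\cdot(v_1-v_0)+h\tilde t
 +\phi(x,H)-(u-u_0)\cdot(v-v_1).
\end{equation}
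Since $l\le l_0$, the last two terms are at most $hN^{-l+o(1)}$ in absolute
value. So, given $v_1$, the numbers $\ell_{v_1}(x)$ and $h\tilde t$ determine
each other to this precision.

\paragraph{Step 3: Fourier bounds.}
Define
\[
 e_z(l)\coloneqq\begin{cases}
 g(z+(l,0))+g(z+(0,l))-2g(z),&0\le l\le l_0,\\
 2\eta-2g(z),&l_0<l\le l_1.
 \end{cases}
\]
We claim that
\begin{equation}\label{eq:masses}
 N^{(d+1)l}M_\mu(N^{-l})M_\nu(N^{-l})\le N^{-e_z(l)+o(1)},
 \qquad 0\le l\le l_1.
\end{equation}
For $l\le l_0$, this follows from Step~2 and \eqref{eq:tilesize}.

Now let $l>l_0$. By \eqref{eq:boundary}, both $M_\mu(N^{-l_0})$ and
$M_\nu(N^{-l_0})$ are at most
\[
 M\coloneqq N^{f(z)-\eta-(d\rho+\iota)/2+o(1)}.
\]
For $\nu$ we gain a further factor. A hyperplane cube of side $N^{-l}$ is
covered by $N^{o(1)}$ tiles of $\cT(z+(0,l_0))$, and by (T1) these tiles are
unions of fibers. Every nonempty fiber of $G'$ has at least
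$N^{-o(1)}|G|/(|P||\Theta|)=N^{-\iota-o(1)}/r$ elements. Within a fiber, the
cube confines $t$ to an interval of length $hN^{-l}\ge rN^{-o(1)}$, so it
contains at most $N^{-|z|-l+o(1)}/r$ of these elements. Hence
$M_\nu(N^{-l})\le MN^{\iota-|z|-l+o(1)}$. The left side of \eqref{eq:masses}
therefore has exponent at most
\[
 2f(z)-2\eta-d\rho-|z|+dl+o(1)\le2g(z)-2\eta+o(1),
\]
because $l\le\rho-|z|$. This proves the claim.

Esseen's concentration inequality states that
$\Prob(|\Phi|\le s)\le Cs\int_{|\xi|\le1/s}|\E e^{i\xi\Phi}|\,d\xi$. Combine it
with Lemma~\ref{lem:highlow} and \eqref{eq:masses}. For $0\le l\le l_0$ and
$s=N^{-l+o(1)}$, we obtain
\begin{equation}\label{eq:upperprob}
 \Prob(|\Phi|\le s)\le s\,N^{-\frac12\min_{[0,l]}e_z+o(1)}.
\end{equation}

\paragraph{Step 4: An initial estimate.}
Let $0<l\le l_0/2$. Let $n_1$ and $n_2$ be the numbers of occupied point cubes
and hyperplane cubes of side $N^{-l}$. Step~2, (T3), and \eqref{eq:tilesize}
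give
\[
 n_1\le N^{f(z+(l,0))-f(z)+o(1)},\qquad n_2\le N^{f(z+(0,l))-f(z)+o(1)}.
\]
Fix one cube of each kind. This leaves $N^{o(1)}$ choices for the two cubes of a
tile in $\cT(z+(l,l))$. By \eqref{eq:height}, it leaves $N^{l+o(1)}$ choices for
its interval, whose length is $hN^{-2l+o(1)}$. Hence each pair of cubes holds at
most a fraction
\[
 \pi_0\coloneqq N^{l+f(z)-f(z+(l,l))+o(1)}
\]
of $G'\cap T$.

Discard the point cubes of $\mu$-mass below $1/(4n_1)$ and the hyperplane cubes
of $\nu$-mass below $1/(4n_2)$. At least half of $G'\cap T$ survives, so it
occupies at least $1/(2\pi_0)$ pairs of cubes. Everywhere on an occupied pair,
$|\Phi|\le R/h+CN^{-l}\le C_1N^{-l}$. Consequently,
\begin{equation}\label{eq:lowerprob}
 \Prob(|\Phi|\le C_1N^{-l})\ge\frac1{32\pi_0n_1n_2}
 \ge N^{-l+\lambda_z(l)-o(1)},
\end{equation}
where $\lambda_z(l)$ is the mixed second difference
\begin{align*}
 \lambda_z(l)&\coloneqq f(z+(l,l))-f(z+(l,0))-f(z+(0,l))+f(z)\\
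 &\phantom{:}=g(z+(l,l))-g(z)-e_z(l).
\end{align*}
Comparing \eqref{eq:lowerprob} with \eqref{eq:upperprob} gives a constraint on
$g$ alone:
\begin{equation}\label{eq:constraint}
 e_z(l)\ge g(z+(l,l))-g(z)+\tfrac12\min_{[0,l]}e_z,\qquad 0\le l\le l_0/2.
\end{equation}

\paragraph{Step 5: Choosing the shape.}
Put $\gamma=\eta/4$. We find $z$ with $|z|<b$ such that
\begin{equation}\label{eq:good}
 g\text{ is differentiable at }z,\qquad
 e_z(l)\ge\gamma l\quad\text{for }0\le l\le l_1.
\end{equation}
Let $z_*$ minimize $g(z)-\gamma|z|$ over the triangle $\{z\ge0:|z|\le b\}$. Then
$g(z_*)\le\gamma|z_*|\le\eta/4$, so $|z_*|<b$. Throughout the triangle,
\begin{equation}\label{eq:minimizer}
 g(z)\ge g(z_*)+\gamma(|z|-|z_*|).
\end{equation}
It follows that $e_z(l)\ge2\gamma l-C\|z-z_*\|$ for $l\le l_0$. Choose $\tau>0$
so small that every $z\in z_*+[0,2\tau]^2$ satisfies $|z|<b$, $g(z)\le\eta/2$,
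and $e_z(l)\ge\gamma l$ for $l_0/2\le l\le l_0$. Such a $z$ also satisfies
$e_z(l)\ge\eta\ge\gamma l$ for $l_0<l\le l_1$. It remains to treat $l\le l_0/2$.

By Rademacher's theorem and Fubini's theorem, there is $z'\in z_*+(0,\tau)^2$
such that $g(z')<g(z_*)+\gamma\tau$ and $g$ is differentiable at $z'+(s,s)$ for
almost every $s\in[0,(b-|z'|)/2]$. On this interval, put
\[
 \varphi(s)=g(z'+(s,s))-\gamma s,\qquad m(s)=\min_{s'\ge s}\varphi(s').
\]
By \eqref{eq:minimizer}, $\varphi(s)\ge g(z_*)+\gamma s$, so
$m(0)\le\varphi(0)<m(\tau)$. The function $m$ is Lipschitz, and it is locally
constant where $m<\varphi$. Hence $m=\varphi$ on a subset of $[0,\tau]$ of
positive measure. Choose $s$ in this subset such that $g$ is differentiable at
$z=z'+(s,s)$.

Then $g(z+(l,l))-g(z)\ge\gamma l$ for $l\le l_0/2$, and \eqref{eq:constraint}
becomes
\[
 e_z(l)\ge\gamma l+\tfrac12\min_{[0,l]}e_z.
\]
Evaluating this at a minimizer of $e_z$ on $[0,l_0/2]$ shows that the minimum is
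nonnegative. Thus $e_z(l)\ge\gamma l$ on $[0,l_0/2]$, and \eqref{eq:good} holds.

\paragraph{Step 6: Counting thin incidences.}
Fix this $z$. Differentiability gives $\lambda_z(l)/l\to0$ as $l\to0$, so we can
fix $l\in(0,l_0/2]$ with $\lambda_z(l)\ge-\gamma l/4$. Let $\vartheta$ be a
smooth probability density supported in $(-1/2,1/2)$ and positive on
$[-1/4,1/4]$. Put
\[
 U(s)=s^{-1}\E\vartheta(\Phi/s),\qquad
 s'=4C_1N^{-l},\qquad s''=r/h=N^{-l_1+o(1)}.
\]
By \eqref{eq:lowerprob}, $U(s')\ge N^{-\gamma l/4-o(1)}$. Since $s'\ge s''$,
Fourier inversion gives
\[
 |U(s')-U(s'')|\le C\int\min\{s'|\xi|,\,1,\,(s''|\xi|)^{-d-1}\}\,
 |\E e^{i\xi\Phi}|\,d\xi.
\]
By Lemma~\ref{lem:highlow}, \eqref{eq:masses}, \eqref{eq:good}, and the
monotonicity of $M_\mu$ and $M_\nu$,
\[
 \mathcal E(\Lambda)\le N^{o(1)}\begin{cases}
 \Lambda^{-\gamma/2},&1\le\Lambda\le N^{l_1},\\
 N^{-\gamma l_1/2}(\Lambda N^{-l_1})^{(d+1)/2},&\Lambda>N^{l_1}.
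 \end{cases}
\]
The range $|\xi|\le1$ contributes at most $Cs'$. Summing over dyadic $\Lambda$
therefore gives $|U(s')-U(s'')|\le N^{-\gamma l/2+o(1)}$. Hence
$U(s'')\ge N^{-\gamma l/4-o(1)}\ge N^{-\eta/2}$. Together with
\eqref{eq:upperprob} at $l_0$, this yields
\[
 \Prob\bigl(|\Phi|<r/(2h)\bigr)\ge cN^{-\eta/2}\frac rh
 \ge N^{-\eta/2-o(1)}\frac rR\,\Prob\bigl(|\Phi|\le R/h\bigr).
\]

Let $P_T$ and $\cH_T$ be the sets of points and hyperplanes that occur in
$G'\cap T$. By Step~1, $\mu$ and $\nu$ are uniform on their rescaled copies up
to factors $N^{o(1)}$. Moreover, $P_T\times\cH_T$ contains at least $|G'\cap T|$
pairs with $|\phi|\le R$. It therefore contains at least
$N^{-\eta/2-o(1)}(r/R)|G'\cap T|$ pairs with $|\phi|<r/2$. By (T1), the sets
$P_T\times\cH_T\subset T$ are disjoint. Summing over $T\in\cT(z)$ proves (b) for
large $N$.\qed

\section{Discrepancy beside light slabs}\label{app:discrepancy}

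\subsection{Approximating halfspaces by a subspace}

For a set $P$, we view functions on $P$ as vectors in Euclidean space $\R^P$.

\begin{lemma}\label{lem:subspace}
In the setting of Theorem~\ref{thm:discrepancy}, suppose that $P$ consists of
exactly $k$ distinct points. There is a subspace $V\subset\R^P$ of dimension at
most $k/32$ such that, for every $v\in\Theta_N$,
\begin{equation}\label{eq:subspace}
 r\sum_{t:\,H=(v,t)\in E}\dist(\one_{S_H^-},V)^2\le N^\eta\,\Gamma(k,\Delta)^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma(k,\Delta)\ge1$. Put $A=N^{\eta'}$, where $\eta'$ is a
sufficiently small multiple of $\eta$, depending on $d$. It suffices to find,
for each nonempty $\Theta\subset\Theta_N$, a subspace of dimension at most $k/A$
for which the left side of \eqref{eq:subspace} has average at most $A^C\Gamma^2$
over $v\in\Theta$. Indeed, half of these slopes then satisfy twice that bound.
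Repeat with the remaining slopes, and add the $O(\log N)$ subspaces.

Fix $\Theta$, and discard from $E$ the hyperplanes with other slopes. By the
\emph{cost} of a family of functions indexed by $H\in E$, we mean $r/|\Theta|$
times the sum of their squared distances to the subspace. Put
$m=\lfloor k/A^{d+2}\rfloor$. If $m=0$, the zero subspace has cost at most
$Ck\le A^C$. Assume $m\ge1$.

\emph{Decomposition by scale.}
Fix a smooth $\sigma:\R\to[0,1]$ that equals one on $(-\infty,-1/2]$ and zero on
$[1/2,\infty)$. The function $\psi(s)=\sigma(s)-\sigma(s/2)$ is bounded by one
and supported in $[-1,1]$. Let $R_0$ be the least dyadic number with
$R_0\ge\max\{r,m^{-1/d}\}$. With $\phi=\phi(\cdot,H)$ and $R$ dyadic,
\begin{equation}\label{eq:decomposition}
 \one_{S_H^-}=\bigl[\one_{S_H^-}-\sigma(\phi/r)\bigr]
 +\sum_{r\le R<R_0}\psi(\phi/R)+\sigma(\phi/R_0).
\end{equation}
There are $O(\log N)$ terms, so it is enough to bound each cost by
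$A^C\Gamma^2$. The first term is bounded by one and supported in $S_H$. Its cost
is at most $\min\{kr,C\Delta\}\le C\Gamma^2$.

For $Z\subset\R^d$, let $V_Z$ consist of the products of $\one_Z$ with
polynomials of degree at most $A$. Then $\dim V_Z\le(A+1)^d$. By Jackson's
theorem, polynomial approximation of a smooth function on a fixed interval
converges faster than any power of the degree. Hence, if $|\phi|\le CR$ on $Z$,
then $\one_Z\sigma(\phi/R)$ and $\one_Z\psi(\phi/R)$ are uniformly within
$N^{-2d}$ of elements of $V_Z$. Errors of this size cost at most $C$.

Partition $\Omega$ into at most $2^dm$ cubes of side $R_0$, and include $V_Z$
for each cube $Z$. On each cube, either $\sigma(\phi/R_0)$ is constant or
$|\phi|\le CR_0$. Thus the last term of \eqref{eq:decomposition} costs at most
$C$.

\emph{Removing tiles.}
Fix a dyadic $R$ with $r\le R<R_0$. Then $R<m^{-1/d}\le A^Ck^{-1/d}$. Start from
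\[
 G_0=\{(x,H)\in P\times E:|\phi(x,H)|\le R\}.
\]
For $0\le j<m$, obtain $G_{j+1}$ from $G_j$ by removing a tile of thickness $R$
that contains the most elements. For each removed tile $T=T(Q,Q',J)$, include
the space $V_Z$ with
\[
 Z=\{x:u\in Q,\ \dist(\ell_{v_0}(x),J)\le(d+1)R\}.
\]
Over all scales, the dimension used is at most $Cm(A+1)^d\log N\le k/A$.

Suppose that $(x',H)\in G_0\cap T$. For every $x$ with $u\in Q$,
\[
 \bigl|\phi(x,H)-\ell_{v_0}(x)+\ell_{v_0}(x')\bigr|
 =\bigl|\phi(x',H)+(u-u')\cdot(v-v_0)\bigr|\le dR.
\]
So $\one_{\{u\in Q\}}\psi(\phi/R)$ is supported in $Z$, and $|\phi|\le CR$ on
$Z$. This function is therefore approximated in $V_Z$.

For fixed $H$, the maximal cubes $Q$ that arise in this way are disjoint, so
their approximants can be added. Outside their union, $\psi(\phi(x,H)/R)\ne0$
implies $(x,H)\in G_m$. Hence the cost at scale $R$ is at most $C+k\cI_m$, where
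\[
 \cI_j\coloneqq\frac{r|G_j|}{k|\Theta|}\le3R.
\]

\emph{Counting what remains.}
We already have $k\cI_m\le3kR\le A^Ck^{1-1/d}$. We must also show that
$k\cI_m\le A^C\Delta r^{-\kappa}$. Assume $G_m\ne\varnothing$, and apply
Theorem~\ref{thm:incidence} with parameter $\eta'$ to each $G_j$.

Suppose that (b) holds for some $j<m$. Then
$A^{-1}(r/R)|G_j|\le\Delta|E|\le C\Delta|\Theta|/r$, so
$k\cI_j\le CAR\Delta/r$. Thus
\[
 k\cI_m\le A^Ck^{-1/d}\min\{k,\Delta/r\}
 \le A^C(\Delta/r)^{1-1/d}\le A^C\Delta r^{-\kappa}.
\]
The last step uses $\Delta\ge r^{-\kappa}$ and $\kappa\ge(d-1)/(d+1)$. The
latter is equivalent to $(d-1)(d-2)\ge0$.

Otherwise (a) holds for every $j<m$. In addition, $CR^{-d}$ tiles of shape
$(R,1)$ cover $G_j$. Since $\cI_j\le3R$, the fraction removed at step $j$ is at
least
\[
 \frac cA\max\Bigl\{R^d,\sqrt{r^d\cI_j}\Bigr\}
 \ge\frac{c\,\cI_j}A\max\Bigl\{R^{d-1},\sqrt{r^d/R}\Bigr\}
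 \ge\frac{c\,\cI_j}A\,r^{2\kappa}.
\]
Here we took the geometric mean with weights $1/(2d-1)$ and $(2d-2)/(2d-1)$.
Consequently $1/\cI_{j+1}\ge1/\cI_j+cr^{2\kappa}/A$, and
\[
 k\cI_m\le\frac{CAk}m\,r^{-2\kappa}\le A^C\Delta r^{-\kappa}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrepancy}}

We use the partial coloring theorem of Lovett and Meka \cite{lovettmeka}, in the
form obtained by letting its rounding parameter tend to zero. Let
$\chi_0\in[-1,1]^{k'}$, $a_j\in\R^{k'}$, and $c_j\ge0$ satisfy
$\sum_je^{-c_j^2/16}\le k'/16$. Then some $\chi\in[-1,1]^{k'}$ has at least
$k'/2$ coordinates in $\{\pm1\}$ and satisfies
$|\langle\chi-\chi_0,a_j\rangle|\le c_j\|a_j\|_2$ for all $j$.

Pair up equal points of $P$ and give each pair opposite signs. At most $N^{2d}$
points remain, and they are distinct. Start from the zero coloring on them.
Given the set $P'$ of the $k'$ points whose colors are not yet $\pm1$, take
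$V\subset\R^{P'}$ from Lemma~\ref{lem:subspace}. Apply partial coloring on $P'$
with two kinds of constraints:
\begin{itemize}
\item $c_j=0$ for the vectors of a basis of $V$;
\item $c_j=C\sqrt{\log N}$ for $\one_{S_H}$ and for the projection of
$\one_{S_H^-}$ onto $V^\perp$, for each $H\in E$.
\end{itemize}
The first kind contributes at most $k'/32$ to the required sum. The second
contributes at most $1/32$, because $|E|\le N^C$.

The increment is orthogonal to $V$. Its value on $S_H^-$ is therefore at most
$C\sqrt{\log N}\dist(\one_{S_H^-},V)$ in absolute value, and its value on $S_H$
is at most $C\sqrt{\Delta\log N}$. In particular, its $D_E$ seminorm is at most
$C\sqrt{\log N}\,N^{\eta/2}\Gamma(k,\Delta)$. After $O(\log N)$ rounds all
points are colored, and summing the increments proves the theorem.\qed

\section{Proof of the upper bound}\label{app:upper}

\subsection{Transport bound}

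\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Let $(Z,Z')$ be the quantile coupling of $\ell_{v\#}\mu$ and $\ell_{v\#}\nu$.
Say that it \emph{jumps} $H=(v,t)\in\cH_r$ if one of $Z,Z'$ is at most $t-r/2$
and the other exceeds $t+r/2$. This has probability
\[
 \bigl((\mu-\nu)(S_H^-)-\nu(S_H)\bigr)_+
 +\bigl((\nu-\mu)(S_H^-)-\mu(S_H)\bigr)_+.
\]
At most one term is nonzero, so the probability is at most the summand in the
lemma.

If $|Z-Z'|\ge8/N$, let $r$ be the largest dyadic number not exceeding
$\min\{1,|Z-Z'|/4\}$. Then $r\ge1/N$, $|Z-Z'|\le Cr$, and some $(v,t)\in\cH_r$
is jumped. Thus $|Z-Z'|^p$ is at most $(8/N)^p$ plus $C\sum_rr^p$ times the
number of jumps at width $r$. Take expectations.
\end{proof}

\subsection{The private estimator}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
Write $\|\cdot\|=\|\cdot\|_{E,\Delta}$.

\emph{Sparsification.}
We first show that every admissible $P$ contains a multiset $P'$ with
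\begin{equation}\label{eq:sparse}
 |P'|\le|P|/B,\qquad\|P-BP'\|\le BL.
\end{equation}
Put $P_0=P$. For $2^i<B$, put $\lambda=2B/2^i$, and suppose inductively that
$|P_i|\le|P|/2^i$ and $P_i(S_H)\le\lambda\Delta$ for all $H\in E$. Since
$n\le BN$, we have $|P_i|\le\lambda N$. Also
$\Gamma(\lambda N,\lambda\Delta)\le\sqrt\lambda\,\Gamma(N,\Delta)$.
Theorem~\ref{thm:discrepancy}, with $\eta/2$ in place of $\eta$, therefore gives
a coloring of $P_i$ with seminorm at most $\sqrt{\lambda L}$. Let $P_{i+1}$ be
its smaller color class. Then
\[
 \|P-2^{i+1}P_{i+1}\|\le\sum_{j\le i}2^j\sqrt{2BL/2^j}\le4B\sqrt L\le BL.
\]
In particular, $2^{i+1}P_{i+1}(S_H)\le B\Delta+BL\sqrt\Delta\le2B\Delta$, which
continues the induction. The last step gives \eqref{eq:sparse}.

\emph{Iterated selection.}
Let $\mathcal X$ be the public set of admissible $n$-point multisets. If it is
empty, output zero. For $n$-point multisets, let
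$\operatorname{ham}(X,Y)=\frac12\|X-Y\|_1$ be the number of replacements that
turn one into the other. Put $n_j=n2^{-j}$, and let $j_*\le1+\log_2N$ be the
first index with $n_{j_*}<B$.

Let $w_0$ be a fixed element of $\mathcal X$. In round $j$, for $0\le j<j_*$,
the candidates are the measures $w=w_j+B(P^+-P^-)$, where $P^\pm$ are multisets
of at most $n_j/B$ points of $\Omega_N$. The score of $w$ is
\[
 \min\bigl\{\operatorname{ham}(X,Y):Y\in\mathcal X,\ \|Y-w\|\le2(j+1)BL\bigr\},
\]
or $n$ if there is no such $Y$. The set of feasible $Y$ does not depend on $X$.
So the score has sensitivity one for every $X$, admissible or not. Select
$w_{j+1}$ by the exponential mechanism with budget $\eps/\log^5N$, and output
$w_{j_*}$. Composition gives the stated privacy.

\emph{Accuracy.}
Let $X$ be admissible. We maintain the invariant that some $Y_j\in\mathcal X$
satisfies
\[
 \operatorname{ham}(X,Y_j)\le n_j,\qquad\|Y_j-w_j\|\le2jBL.
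\]
Initially, take $Y_0=w_0$. The positive and negative parts of $X-Y_j$ have at
most $n_j$ points each. They are admissible, being contained in $X$ and in
$Y_j$. Applying \eqref{eq:sparse} to both gives a candidate $w$ with
$\|X-w\|\le2(j+1)BL$, and this candidate has score zero.

The logarithm of the number of candidates is at most $C(n_j/B)\log N$, and
$n_j\ge B$. With probability at least $1-N^{-3}$, the selected score is
therefore at most
\[
 \frac{Cn_j\log^6N}{B\eps}\le\frac{Cn_j\log^6N}L\le n_{j+1}.
\]
This preserves the invariant. At the end, both parts of $X-Y_{j_*}$ have fewer
than $B$ points, so \eqref{eq:sparse} holds for them with $P'$ empty. Hence
$\|X-w_{j_*}\|\le2(j_*+1)BL\le BL^2$, except with probability
$j_*N^{-3}\le N^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

For bounded $N$, output a fixed dataset. For large $N$, Algorithm~\ref{alg}
makes at most $\log^3N$ calls to the estimator. Each call is private for every
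history, so the algorithm is $(\eps,0)$-DP. Rounding costs $C/N$ in $\MSW_p$.
From now on, $X$ denotes the rounded database.

\paragraph{Admissibility.}
Fix a chart and a width $r$. The database is admissible for $(E_I,\Delta_I)$,
because $B\Delta_I\ge n$. Any $w$ with
$\|w-\widehat w_i\|_{E_i,\Delta_i}\le BL^2$ satisfies
\begin{equation}\label{eq:slaberror}
 |(w-\widehat w_i)(S_H)|\le BL^2\sqrt{\Delta_i}\le B\Delta_i/24,
 \qquad H\in E_i.
\end{equation}
If call $i$ is accurate, it follows that $X(S_H)\le B\Delta_i/2=B\Delta_{i-1}$
on $E_{i-1}$. So $X$ is admissible for the next call. Thus all calls are
accurate except with probability $N^{-2}\log^3N\le1/N$. The exceptional event
contributes at most $C/N$ to the expected error.

On the accurate event, $X$ is feasible in Step~3. Hence the output satisfies
\begin{equation}\label{eq:fit}
 D_{E_i}(X-Y)\le2BL^2\,\Gamma(N,\Delta_i),\qquad 0\le i\le I.
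\end{equation}

\paragraph{One width.}
Fix also $v\in\Theta_N$. In this paragraph, sums run over hyperplanes of slope
$v$. Put
\[
 J_H=\bigl(|(X-Y)(S_H^-)|-\min\{X(S_H),Y(S_H)\}\bigr)_+.
\]
For $i\ge1$ and $H\in E_i\setminus E_{i-1}$, \eqref{eq:slaberror} shows that
$X(S_H)$ and $Y(S_H)$ are both at least $B\Delta_i/3$. The inequality
$(a-b)_+\le a^2/(4b)$ and \eqref{eq:fit} give
\[
 r\sum_{H\in E_i\setminus E_{i-1}}J_H
 \le\frac{4B^2L^4\Delta_ir^{-\kappa}}{4B\Delta_i/3}=3BL^4r^{-\kappa}.
\]
On $E_0$, Cauchy--Schwarz gives
$r\sum J_H\le CBL^2\sqrt{\Delta_0r^{-\kappa}}=CBL^{9/2}r^{-\kappa}$. On
$E_I=\cH_r$, it gives $r\sum J_H\le CBL^2(N^{1-1/d}+Nr)^{1/2}$. Altogether,
\begin{equation}\label{eq:onewidth}
 r\sum_{H\in\cH_r}J_H\le BL^5\min\bigl\{r^{-\kappa},\,(N^{1-1/d}+Nr)^{1/2}\bigr\}.
\end{equation}

\paragraph{Summing over widths.}
Put $r_*=N^{-(2d-1)/d^2}$. Then $r_*\le N^{-1/d}$ and
$r_*^{-\kappa}=N^{(d-1)/(2d)}$. So the minimum in \eqref{eq:onewidth} is at most
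$2\max\{r,r_*\}^{-\kappa}$. For all $r\le1$,
\[
 r^{p-1}\max\{r,r_*\}^{-\kappa}\le\max\{1,r_*^{p-1-\kappa}\}=N^{1-p\beta}.
\]
Since $B/n\le2L/N$ and $\beta\le1$, Lemma~\ref{lem:transport} yields
\[
 W_p^p(\ell_{v\#}\mu_X,\ell_{v\#}\mu_Y)
 \le CN^{-p}+CL^6N^{-p\beta}\log N\le CL^7N^{-p\beta}.
\]
By \eqref{eq:charts}, the expected error is at most $CN^{-\beta+7\eta}$. Running
the algorithm with $\eta/7$ completes the proof.\qed

\section{Minimax lower bounds}\label{app:lower}

Let $\mathcal M$ be $(\eps,\delta)$-DP with $\delta\le\eps/10$. Put
$h=\lfloor1/\eps\rfloor$, so that $1/(2N)\le h/n\le1/N$. Consider a test that
uses the output to distinguish two databases differing in $h$ rows, and let
$\pi_0,\pi_1$ be its two error probabilities. Group privacy gives
$1-\pi_0\le e\pi_1+e/10$ and $1-\pi_1\le e\pi_0+e/10$. Hence
\begin{equation}\label{eq:test}
 \tfrac12(\pi_0+\pi_1)\ge\frac{1-e/10}{1+e}>\frac16.
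\end{equation}

\subsection{Outliers}\label{app:outliers}

Take the database with all records at the origin, and the one obtained by moving
$h$ records to $e_d=(0,\ldots,0,1)$. In direction $\theta$, their distance is
$|\theta_d|(h/n)^{1/p}$. Apply \eqref{eq:test} to the test that picks the
database nearer to the output. This gives a lower bound of $cN^{-1/p}$ for both
$\SW_p$ and $\MSW_p$.

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

It remains to obtain the second exponent in \eqref{eq:exponents}.

\paragraph{Step 1: Lattice databases.}
Let $k=\lfloor N^{1/d}\rfloor$ and $\mathcal Z=\{0,\ldots,k-1\}^d$. For
$\omega\in\{0,1\}^{\mathcal Z}$, let $X^\omega$ contain $h$ copies of
$(z+\omega_ze_d/2)/k$ for each $z\in\mathcal Z$. Put the remaining $n-hk^d\ge0$
records at the origin.

Draw $\omega$ uniformly and run $\mathcal M(X^\omega)$. Given the output, draw
$\omega'$ independently from the conditional law of $\omega$. Then $\omega'$ and
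$\omega$ have the same joint law with the output. By the triangle inequality,
\begin{equation}\label{eq:twocopies}
 \E\MSW_p(\mu_{X^\omega},\mu_{X^{\omega'}})
 \le2\sup_X\E\MSW_p(\mu_X,\mathcal M(X)).
\end{equation}
Put $a=\omega-\omega'$. Since $\omega'$ is a postprocessing of the output,
\eqref{eq:test} applies to each bit after conditioning on the others. Hence
$\E\|a\|_2^2\ge k^d/6$.

Use the chart whose distinguished coordinate is the last one. For
$v\in[-1,1]^{d-1}$, define
\[
 F_a(v,t)=\sum_{z\in\mathcal Z}a_z\,
 \one\Bigl\{0\le t-\frac{\ell_v(z)}k<\frac1{2k}\Bigr\},
 \qquad\Psi(v)=\E\int F_a(v,t)^2\,dt.
\]
The distribution functions of the two projected databases differ by
$(h/n)F_a(v,\cdot)$, which vanishes for $|t|>d$.

\paragraph{Step 2: Many slopes have a large error.}
Let $\widehat a(\xi)=\sum_za_ze^{i\xi\cdot z}$. By Plancherel,
\[
 \int F_a(v,t)^2\,dt=\frac2{\pi k}\int_\R|\widehat a(sv,s)|^2\,
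 \frac{\sin^2(s/4)}{s^2}\,ds.
\]
Restrict to $s\in[\pi,3\pi]$ and integrate over $v$. The points $(sv,s)$ cover
the period cell $[-\pi,\pi]^{d-1}\times[\pi,3\pi]$ with bounded Jacobian.
Parseval's identity therefore gives
\begin{equation}\label{eq:average}
 \int_{[-1,1]^{d-1}}\Psi(v)\,dv\ge\frac ck\,\E\|a\|_2^2\ge ck^{d-1}.
\end{equation}

For upper bounds, write $a=(\omega-\frac12)-(\omega'-\frac12)$. Each of these
two vectors has independent, centered, bounded coordinates. For fixed $(v,t)$,
at most $k^{d-1}$ of the indicators are nonzero, namely one for each choice of
$z_1,\ldots,z_{d-1}$. Hence
\begin{equation}\label{eq:moments}
 \Psi(v)\le Ck^{d-1},\qquad\E\int F_a(v,t)^4\,dt\le Ck^{2(d-1)}.
\end{equation}
Changing $v$ to $v'$ shifts each interval by at most $d\|v-v'\|_\infty$. The same
decomposition and the triangle inequality in $L^2$ give
\begin{equation}\label{eq:stable}
 \bigl|\sqrt{\Psi(v)}-\sqrt{\Psi(v')}\bigr|\le C\sqrt{k^d\|v-v'\|_\infty}.
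\end{equation}
By \eqref{eq:average}--\eqref{eq:stable}, there are a constant $c_1>0$ and a set
$\mathcal V\subset[-1,1]^{d-1}$ of measure at least $c_1$ with the following
property. Every slope $v\in[-1,1]^{d-1}$ within $\ell_\infty$ distance $c_1/k$
of $\mathcal V$ has $\Psi(v)\ge c_1k^{d-1}$.

\paragraph{Step 3: One of these slopes is rational.}
Let $T\ge1$ be an integer. By Dirichlet's theorem, for every $v$ there is an
integer $1\le q\le T^{d-1}$ such that $qv$ is within $1/T$ of $\Z^{d-1}$ in
$\ell_\infty$. For fixed $q$, the slopes in $[-1,1]^{d-1}$ with this property
have measure at most $(6/T)^{d-1}$. Put $c_2=c_1/6^d$. The denominators
$q\le c_2T^{d-1}$ then account for measure less than $c_1$.

So some $v\in\mathcal V$ has a denominator $q>c_2T^{d-1}$. It lies within
$1/(qT)\le1/(c_2T^d)$ of a point $v_*\in q^{-1}\Z^{d-1}\cap[-1,1]^{d-1}$. Taking
$T=\lceil(k/(c_1c_2))^{1/d}\rceil$ gives
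\[
 \Psi(v_*)\ge c_1k^{d-1},\qquad q\le Ck^{(d-1)/d}.
\]

\paragraph{Step 4: Transport along the rational slope.}
Let $\Xi=\int|F_a(v_*,t)|\,dt$. H\"older's inequality gives
\[
 \Psi(v_*)\le(\E\Xi)^{2/3}\Bigl(\E\int F_a(v_*,t)^4\,dt\Bigr)^{1/3}.
\]
With \eqref{eq:moments}, this shows that $\E\Xi\ge ck^{(d-1)/2}$. Also
$\E\Xi^2\le C\Psi(v_*)\le Ck^{d-1}$. By the Paley--Zygmund inequality,
$\Xi\ge ck^{(d-1)/2}$ with probability at least $c$.

The map $\ell_{v_*}$ sends every record into $r\Z$, where
$r=1/(2kq)\ge cN^{-(2d-1)/d^2}$. For measures on $r\Z$, we have
$W_p^p\ge r^{p-1}W_1$. On the event above, it follows that
\[
 d^{p/2}\MSW_p^p(\mu_{X^\omega},\mu_{X^{\omega'}})
 \ge r^{p-1}\,\frac hn\,\Xi
 \ge cN^{-\frac{d+1}{2d}-(p-1)\frac{2d-1}{d^2}}.
\]
Together with \eqref{eq:twocopies} and Appendix~\ref{app:outliers}, this proves
Theorem~\ref{thm:main}(ii).\qed

\subsection{Proof of Corollary~\ref{cor:sliced}}

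If $p\ge1+\kappa$, then $\beta=1/p$. If $d=2$, then $\beta=\min\{1/p,3/4\}$. The
upper bounds follow from Theorem~\ref{thm:main}(i) and $\SW_p\le\MSW_p$. The
lower bound $cN^{-1/p}$ is in Appendix~\ref{app:outliers}. For
$\delta\le\eps/100$ and large $N$, \cite[Theorem~3.5]{dhz} bounds the minimax
error in $\SW_1\le\SW_p$ below by $cN^{-(d+1)/(2d)}$, which is $cN^{-3/4}$ when
$d=2$. Finally, $\kappa\le6/7$ for $d\le4$, so $p=2$ is covered in these
dimensions.\qed

\end{document}
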